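# A Short Proof of Convergence of Mean-Field Policy Gradient for Entropy Regularized MDPs under Strong Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Kerimkulov, Leahy, Šiška and Szpruch for policy gradient with mean-field softmax policies. The setting is a discounted Markov decision process on Polish spaces with bounded rewards and with features that are bounded together with two derivatives. The law of the parameters is penalized by its entropy relative to a prior whose potential is strongly convex and has bounded Hessian. Under the original condition $\beta>0$ on the strength of this penalty, the gradient flow has exactly one stationary solution. This solution is the unique maximizer of the objective, and it attracts the flow at rate $e^{-\beta t}$ in the 2-Wasserstein distance. The key step is an explicit test function which shows that every weak solution is a limit of noisy gradient ascent. The proof uses no stochastic calculus, parabolic regularity, energy identity or fixed point theorem.

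## 1. Introduction

### 1.1. Overview

A softmax policy given by an infinitely wide one-hidden-layer network is described by a probability measure $\nu$ on the parameter space $\mathbb R^d$. Policy gradient then becomes a nonlinear Fokker–Planck equation for $\nu$. Kerimkulov et al. (2022) studied this equation for the objective

$$J^{\tau,\sigma}(\nu)=V_\tau^{\pi_\nu}(\rho)-\frac{\sigma^2}{2}\,\mathrm{KL}(\nu|e^{-U}),$$

with bounded rewards, bounded smooth features and a $\kappa$-strongly convex potential $U$. Their main result (Theorem 2.12 there) assumes that

$$\beta:=\frac{\sigma^2}{2}\kappa-C_2-L>0,$$

where $C_2$ and $L$ are Lipschitz constants of the policy gradient in the parameter and in the measure. It states that the flow converges at rate $e^{-\beta t}$ to a unique stationary solution, which maximizes $J^{\tau,\sigma}$.

We reprove this theorem with the same threshold and the same rate, under the assumptions listed in the authors' colloquium presentation (Assumption 2.1 below). We use none of their lemmas. Beyond calculus and measure theory, the proof needs only the three textbook facts in Section 1.5.

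### 1.2. Literature Review

Convergence rates for tabular softmax policy gradient are due to Agarwal et al. (2021) and Mei et al. (2020). In the mean-field setting, Agazzi & Lu (2021) proved that a limit with full support is optimal when the features are expressive enough, but left convergence open. The recent results of Chen et al. (2026) and Zhu et al. (2026) concern other flows: one for a finite-dimensional parameter, and one that transports the policy itself.

The proof of Kerimkulov et al. (2022) combines regularity estimates for the value function, an analysis of the nonlinear Fokker–Planck equation, and a theorem that the objective increases along the flow. The shortest alternative that we can assemble from the literature keeps their regularity estimates and then has three steps.

1. Identify weak solutions with laws of diffusions. This uses the superposition principle (Figalli, 2008; Trevisan, 2016) or duality with a regularized backward equation, as in Natile et al. (2011) and Manita et al. (2015).
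2. Couple the diffusions synchronously. Theorem 1.2 of Assadek (2025), the closest general result, obtains a rate of the form $\beta$ in this way for solutions of the stochastic equation.
3. Identify the limit by a first-order condition, as Hu et al. (2021, Proposition 2.5) do for convex energies.

Our main simplification is to remove the first step. No diffusion is constructed and no backward equation is solved. One explicit computation (Lemma 2.7) takes their place, and the coupling reduces to an inequality for a single gradient step. We also derive all the required regularity of the value function from two derivatives of one series.

Several ingredients are borrowed. The series is differentiated by the likelihood ratio method (Williams, 1992), which Papini et al. (2022) and Yuan et al. (2022) use for smoothness bounds. The one-step contraction is standard for Langevin Monte Carlo (Dalalyan, 2017). The Gibbs measure in Lemma 2.5 is the one used by Nitanda et al. (2022) and Chizat (2022). The moment bound in Section 3.5 is the usual Lyapunov argument (Bogachev et al., 2015). Passing from a one-step error to convergence follows the pattern of product formulas (Trotter, 1959). We have not seen Lemma 2.7 itself, for arbitrary weak solutions, in the literature.

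### 1.3. Idea of the Proof

Let $T_\eta$ be the map on probability measures that first adds Gaussian noise and then takes a gradient step of size $\eta$. If two inputs receive the same noise, their distance shrinks by a factor $1-\beta\eta+O(\eta^2)$. Over a time $\eta$, every weak solution agrees with $T_\eta$ up to $o(\eta)$. Hence the flow contracts at rate $\beta$, and it has at most one stationary solution. A maximizer exists by compactness and is stationary, so it must be that solution.

### 1.4. Outline of the Paper

Section 2 states the theorem and the four lemmas on which it rests. Section 3 contains all the proofs, and Section 4 concludes.

### 1.5. Notation and Definitions

We write $\mathcal P$ for the probability measures on $\mathbb R^d$ and $\mathcal P_p$ for those with a finite $p$-th moment. The Wasserstein distance $W_p$ may take the value $+\infty$. Matrices carry the operator norm, $|\cdot|_\infty$ is the supremum norm, and $\zeta$ is a standard Gaussian vector in $\mathbb R^d$. We use the following facts.

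**(F1)** For $\nu,\nu'\in\mathcal P_1$,
$$W_1(\nu,\nu')=\sup\Big\{\int u\,d(\nu-\nu'):\ u\in C_c^\infty(\mathbb R^d),\ |\nabla u|\le1\Big\}.$$
This is Kantorovich–Rubinstein duality (Villani, 2009, Theorem 5.10). To pass from 1-Lipschitz functions to $C_c^\infty$, clip between $\pm(N-|\theta|)_+$, mollify, and let $N\to\infty$.

**(F2)** $W_p$ is jointly lower semicontinuous under weak convergence (Villani, 2009, Remark 6.12).

**(F3)** For $m\in\mathcal P$, the function $\mathrm{KL}(\cdot|m)$ is nonnegative, convex and weakly lower semicontinuous. It vanishes only at $m$, and its sublevel sets are weakly compact (Dupuis & Ellis, 1997, Section 1.4).

## 2. Formulation and Statement of the Main Results

### 2.1. Entropy Regularized MDPs and Mean-Field Policies

Fix Polish spaces $S$ and $A$, a transition kernel $P$, an initial law $\rho$ and a bounded measurable reward $r$. Fix also a finite nonzero measure $\mu$ on $A$ and constants $\gamma\in[0,1)$, $\tau\ge0$ and $\sigma>0$. The value of a policy $\pi$ is

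$$V_\tau^\pi(\rho)=\mathbb E^\pi_\rho\sum_{n\ge0}\gamma^n\Big(r(s_n,a_n)-\tau\ln\frac{d\pi}{d\mu}(a_n|s_n)\Big).$$

**Assumption 2.1.** The function $f:S\times A\times\mathbb R^d\to\mathbb R$ is measurable and twice differentiable in $\theta\in\mathbb R^d$, and $|f|_j:=\sup|\nabla_\theta^jf|<\infty$ for $j=0,1,2$. The potential $U$ is twice differentiable, $\int e^{-U}d\theta=1$, and $\kappa I\le\nabla^2U\le\kappa'I$ for some $0<\kappa\le\kappa'<\infty$.

This assumption is in force throughout. Bounds on $f$ for $\mu$-almost every action suffice, since $f$ may be set to zero at the remaining actions. For $\nu\in\mathcal P$, define

$$\pi_\nu(da|s)\propto\exp\Big(\int f(s,a,\theta)\,\nu(d\theta)\Big)\mu(da),\qquad F(\nu)=V_\tau^{\pi_\nu}(\rho),$$

and $J(\nu)=J^{\tau,\sigma}(\nu)=F(\nu)-\frac{\sigma^2}{2}\mathrm{KL}(\nu|e^{-U})$.

**Lemma 2.2 (Regularity of the value).** *The function $F$ is bounded and weakly continuous. There is a function $G:\mathcal P\times\mathbb R^d\to\mathbb R$, twice differentiable in $\theta$ and with $G$ and $\nabla G$ bounded, such that for all $\nu,\nu'\in\mathcal P$,*

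$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0+}F(\nu+\varepsilon(\nu'-\nu))=\int G(\nu,\theta)\,(\nu'-\nu)(d\theta).\tag{1}$$

*Moreover, there are finite constants $C_2,L\ge0$ such that for all $\nu,\nu'\in\mathcal P_1$ and $\theta\in\mathbb R^d$,*

$$|\nabla^2G(\nu,\theta)|\le C_2,\qquad|\nabla G(\nu,\theta)-\nabla G(\nu',\theta)|\le L\,W_1(\nu,\nu').\tag{2}$$

*One may take $C_2=\Lambda|f|_2$ and $L=\Lambda|f|_1^2$, where*

$$\Lambda=\frac{2R+\tau}{(1-\gamma)^2},\qquad R=|r|_\infty+\tau\big(2|f|_0+|\ln\mu(A)|\big).$$

Taking $\nu'=\delta_\theta$ shows that (1) determines $G(\nu,\cdot)$ up to an additive constant. Thus $\nabla G$ is the Lions derivative $\nabla\frac{\delta J^{\tau,0}}{\delta\nu}$ of Kerimkulov et al. (2022). From now on, $C_2$ and $L$ denote *any* constants satisfying (2). In particular, they may be the constants of that paper or the optimal ones.

### 2.2. The Gradient Flow and Its Convergence

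Set

$$b(\nu,\theta)=\nabla G(\nu,\theta)-\frac{\sigma^2}{2}\nabla U(\theta),\qquad\mathcal L_\nu\varphi=\frac{\sigma^2}{2}\Delta\varphi+b(\nu,\cdot)\cdot\nabla\varphi.$$

The policy gradient flow is the equation $\partial_t\nu_t=-\nabla\cdot(b(\nu_t,\cdot)\nu_t)+\frac{\sigma^2}{2}\Delta\nu_t$.

**Definition 2.3.** A *solution* is a $W_1$-continuous curve $(\nu_t)_{t\ge0}$ in $\mathcal P_1$ such that, for all $t\geq 0$ and $\varphi\in C_c^\infty(\mathbb R^d)$,

$$\int\varphi\,d\nu_t=\int\varphi\,d\nu_0+\int_0^t\!\!\int\mathcal L_{\nu_{t'}}\varphi\,d\nu_{t'}\,dt'.\tag{3}$$

A *stationary solution* is a measure $\nu\in\mathcal P$ such that $\int\mathcal L_\nu\varphi\,d\nu=0$ for all $\varphi\in C_c^\infty(\mathbb R^d)$.

**Theorem 2.4 (Convergence in the regularized regime).** *Let Assumption 2.1 hold, and suppose that $\beta=\frac{\sigma^2}{2}\kappa-C_2-L>0$.*

*(i) There is exactly one stationary solution $\nu^*$. It has moments of all orders and is the unique maximizer of $J^{\tau,\sigma}$ over $\mathcal P$, hence also over $\mathcal P_2$.*

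*(ii) For any two solutions, all $p\in[1,\infty)$ and all $t\ge0$,*
$$W_p(\nu_t,\nu'_t)\le e^{-\beta t}\,W_p(\nu_0,\nu'_0).$$
*In particular, every solution satisfies $W_2(\nu_t,\nu^*)\le e^{-\beta t}\,W_2(\nu_0,\nu^*)$.*

The next three lemmas do not require $\beta>0$.

**Lemma 2.5 (Maximizers are stationary).** *The objective $J$ attains its maximum over $\mathcal P$. Every maximizer is a stationary solution and has moments of all orders.*

For $\eta>0$, define one step of noisy gradient ascent, $T_\eta:\mathcal P_1\to\mathcal P_1$, by

$$T_\eta\nu=\mathrm{Law}\big(Y+\eta\,b(\nu,Y)\big),\qquad Y=X+\sigma\sqrt\eta\,\zeta,$$

where $X\sim\nu$ is independent of $\zeta$. Let $K=C_2+\frac{\sigma^2}{2}\kappa'$.

**Lemma 2.6 (One step contracts).** *For $\nu,\nu'\in\mathcal P_1$ and $p\in[1,\infty)$,*
$$W_p(T_\eta\nu,T_\eta\nu')\le q_\eta\,W_p(\nu,\nu'),\qquad q_\eta:=1-\beta\eta+\tfrac12K^2\eta^2.$$

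**Lemma 2.7 (One step follows the flow).** *Every solution satisfies $W_1(\nu_{t+\eta},T_\eta\nu_t)=o(\eta)$ as $\eta\downarrow0$, uniformly for $t$ in bounded sets.*

## 3. Proofs

### 3.1. Proof of Lemma 2.2

We regard the value as a function of the logits. For bounded measurable $z:S\times A\to\mathbb R$, let

$$\ell_z(s,a)=z(s,a)-\ln\int_Ae^{z(s,a')}\mu(da').$$

Write $\mathbb E_z$ for expectation under the policy $\pi^z=e^{\ell_z}\mu$, and put $c_n=(r-\tau\ell_z)(s_n,a_n)$. The value of this policy is

$$\Phi(z)=\sum_{n\ge0}\gamma^n\,\mathbb E_z[c_n]=\sum_{n\ge0}\gamma^n\int c_n\exp\Big(\sum_{k\le n}\ell_z(s_k,a_k)\Big)d\lambda_n,\tag{4}$$

where the finite measure $\lambda_n=\rho(ds_0)\mu(da_0)P(ds_1|s_0,a_0)\cdots\mu(da_n)$ does not depend on $z$.

We have $F(\nu)=\Phi(z_\nu)$ with $z_\nu=\int f(\cdot,\cdot,\theta)\,\nu(d\theta)$. Every $z_\nu$ lies in the ball $|z|_\infty\le|f|_0$, on which $|c_n|\le R$. So $F$ is bounded. If $\nu_j\to\nu$ weakly, then $z_{\nu_j}\to z_\nu$ pointwise and boundedly, and dominated convergence in (4) gives $F(\nu_j)\to F(\nu)$.

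Let $\partial_g$ denote the derivative in $z$ in a bounded direction $g$. Then

$$\partial_g\ell_z=\bar g:=g-\int_Ag(\cdot,a)\,\pi^z(da|\cdot),\qquad\partial_{g'}\bar g=-\mathrm{cov}_{\pi^z}(g,g').$$

Under $\mathbb E_z$, the variables $\bar g(s_k,a_k)$ are martingale differences. Hence $M_n^g=\sum_{k\le n}\bar g(s_k,a_k)$ satisfies $\mathbb E_z(M_n^g)^2\le(n+1)|g|_\infty^2$. Differentiating (4) twice, and using $\mathbb E_z\,\bar g(s_n,a_n)=0$, gives

$$\partial_g\Phi=\sum_n\gamma^n\,\mathbb E_z[c_nM_n^g],\tag{5}$$

$$\partial_{g'}\partial_g\Phi=\sum_n\gamma^n\,\mathbb E_z\Big[c_nM_n^gM_n^{g'}-c_n\sum_{k\le n}\mathrm{cov}_{\pi^z(\cdot|s_k)}(g,g')-\tau\,\bar g'(s_n,a_n)M_n^g\Big].$$

On the ball, Cauchy–Schwarz bounds the $n$-th expectation in either series by $(2R+\tau)(n+1)$ when $|g|_\infty,|g'|_\infty\le1$. The same bound, with a larger $R$, holds on every bounded set of $z$, which justifies termwise differentiation. Summing over $n$, we obtain on the ball

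$$|\partial_g\Phi|\le\Lambda|g|_\infty,\qquad|\partial_{g'}\partial_g\Phi|\le\Lambda|g|_\infty|g'|_\infty.\tag{6}$$

Define $G(\nu,\theta)=\partial_{f(\cdot,\cdot,\theta)}\Phi(z_\nu)$. By (5), the map $g\mapsto\partial_g\Phi(z)$ is integration against a finite signed measure on $S\times A$. It therefore commutes with integration and differentiation in $\theta$. Since $z_\nu$ is affine in $\nu$, this gives (1). The first bound in (6) gives $|\nabla^jG|\le\Lambda|f|_j$ for $j=0,1,2$.

Finally, apply the second bound in (6) along the segment from $z_\nu$ to $z_{\nu'}$, with $g=e\cdot\nabla f(\cdot,\cdot,\theta)$ for a unit vector $e$. This yields

$$|\nabla G(\nu,\theta)-\nabla G(\nu',\theta)|\le\Lambda|f|_1\,|z_\nu-z_{\nu'}|_\infty\le\Lambda|f|_1^2\,W_1(\nu,\nu').\qquad\square$$

### 3.2. Proof of Lemma 2.5

Since $F$ is bounded, the entropy is bounded along a maximizing sequence. By (F3) and the weak continuity of $F$, a subsequence converges to a maximizer.

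Let $\nu$ be any maximizer, and let $m$ be the probability density proportional to $\exp\big(\frac{2}{\sigma^2}G(\nu,\cdot)-U\big)$. Since $G$ is bounded, $\mathrm{KL}(\nu|m)$ is finite, and for all $\nu'\in\mathcal P$,

$$J(\nu')=\Big[F(\nu')-\int G(\nu,\cdot)\,d\nu'\Big]-\frac{\sigma^2}{2}\mathrm{KL}(\nu'|m)+\text{const}.$$

Take $\nu'=(1-\varepsilon)\nu+\varepsilon m$. By (1), the bracket differs by $o(\varepsilon)$ from its value at $\nu$. By convexity, $\mathrm{KL}(\nu'|m)\le(1-\varepsilon)\mathrm{KL}(\nu|m)$. Therefore

$$0\ge J(\nu')-J(\nu)\ge\varepsilon\,\frac{\sigma^2}{2}\mathrm{KL}(\nu|m)+o(\varepsilon),$$

which forces $\nu=m$. This density has Gaussian tails and satisfies $\frac{\sigma^2}{2}\nabla m=b(\nu,\cdot)\,m$. One integration by parts shows that it is stationary. $\square$

### 3.3. Proof of Lemma 2.6

By (2) and Assumption 2.1, for $\nu,\nu'\in\mathcal P_1$,

$$-KI\le\nabla b(\nu,\cdot)\le-(\beta+L)I,\qquad|b(\nu,\cdot)-b(\nu',\cdot)|\le L\,W_1(\nu,\nu').\tag{7}$$

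Expanding the square and using $\sqrt{1+v}\le1+v/2$, we get

$$|y-y'+\eta(b(\nu,y)-b(\nu,y'))|\le\big(1-2(\beta+L)\eta+K^2\eta^2\big)^{1/2}|y-y'|\le(q_\eta-L\eta)\,|y-y'|.$$

Let $(X,X')$ be any coupling of $\nu$ and $\nu'$. Use the same $\zeta$ for both, so that $Y-Y'=X-X'$. Then

$$W_p(T_\eta\nu,T_\eta\nu')\le(q_\eta-L\eta)\|X-X'\|_{L^p}+\eta L\,W_1(\nu,\nu')\le q_\eta\|X-X'\|_{L^p}.$$

Take the infimum over couplings. $\square$

### 3.4. Proof of Lemma 2.7

Fix $t\ge0$, $\eta<1/K$, and $u\in C_c^\infty(\mathbb R^d)$ with $|\nabla u|\le1$. Write $B=b(\nu_t,\cdot)$. For $h\in[0,\eta]$, set

$$u_h(y)=u(y+hB(y)),\qquad w_h(x)=\mathbb E\,u_h(x+\sigma\sqrt h\,\zeta),\qquad H(h)=\int w_h\,d\nu_{t+\eta-h}.$$

The function $H$ is continuous, and it joins the two quantities that we must compare:

$$H(0)=\int u\,d\nu_{t+\eta},\qquad H(\eta)=\int u\,d(T_\eta\nu_t).$$

Since $|y+hB(y)|\ge(1-\eta K)|y|-\eta|B(0)|$, all the $u_h$ are supported in one ball. For $h>0$, their Gaussian convolutions $w_h$ are therefore $C^1$ in $h$ and smooth in $x$. They and their derivatives decay rapidly in $x$, locally uniformly in $h$. By a cutoff, (3) holds for $\varphi=w_h$, and $(h,t')\mapsto\int w_h\,d\nu_{t'}$ has continuous partial derivatives. With $t'=t+\eta-h$, the chain rule gives

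$$H'(h)=\int\Big(\partial_hw_h-\frac{\sigma^2}{2}\Delta w_h-b(\nu_{t'},\cdot)\cdot\nabla w_h\Big)d\nu_{t'}.$$

The Gaussian kernel solves the heat equation, so the Laplacian cancels:

$$\Big(\partial_hw_h-\frac{\sigma^2}{2}\Delta w_h\Big)(x)=\mathbb E\,(\partial_hu_h)(x+\sigma\sqrt h\,\zeta).$$

Let $X\sim\nu_{t'}$ be independent of $\zeta$, and put $Y=X+\sigma\sqrt h\,\zeta$. Computing $\partial_hu_h$ and $\nabla u_h$, we find

$$H'(h)=\mathbb E\Big[\nabla u(Y+hB(Y))\cdot\Big(B(Y)-b(\nu_{t'},X)-h\,\nabla B(Y)\,b(\nu_{t'},X)\Big)\Big].$$

By (7) and $|\nabla u|\le1$,

$$|H'(h)|\le K\sigma\sqrt{d\eta}+L\,W_1(\nu_t,\nu_{t'})+\eta K\int|b(\nu_{t'},\cdot)|\,d\nu_{t'}.$$

The right-hand side does not involve $u$. On bounded time intervals, the solution is uniformly $W_1$-continuous and has bounded first moments, and $b$ grows at most linearly. So the right-hand side tends to $0$ with $\eta$, uniformly for $t$ in bounded sets and $t'\in[t,t+\eta]$. Integrate over $h\in(0,\eta)$ and apply (F1). $\square$

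### 3.5. Proof of Theorem 2.4

*(ii)* Fix $t>0$ and let $\eta=t/n$, with $n$ so large that $q_\eta\le1$. Put $e_k=W_1(\nu_{k\eta},T_\eta^k\nu_0)$, so that $e_0=0$. By Lemmas 2.6 and 2.7, uniformly in $k<n$,

$$e_{k+1}\le W_1(\nu_{(k+1)\eta},T_\eta\nu_{k\eta})+q_\eta e_k\le o(1/n)+e_k.$$

Hence $T_{t/n}^n\nu_0\to\nu_t$ in $W_1$, and likewise $T_{t/n}^n\nu_0'\to\nu_t'$. By (F2) and Lemma 2.6,

$$W_p(\nu_t,\nu_t')\le\lim_{n\to\infty}q_{t/n}^{\,n}\,W_p(\nu_0,\nu_0')=e^{-\beta t}\,W_p(\nu_0,\nu_0').$$

*(i)* Lemma 2.5 provides a maximizer $\nu^*$, which is stationary and has all moments. As a constant curve it is a solution, which gives the last assertion of (ii). If $\nu\in\mathcal P_1$ is also stationary, then $W_1(\nu,\nu^*)\le e^{-\beta}W_1(\nu,\nu^*)$, so $\nu=\nu^*$. By Lemma 2.5, this applies to every maximizer.

It remains to check that every stationary solution $\nu\in\mathcal P$ lies in $\mathcal P_1$. Choose a smooth, concave, nondecreasing function $\chi$ on $[0,\infty)$ with $\chi'(0)=1$ and $\chi=0$ on $[1,\infty)$. Let $\varphi_N(\theta)=N\chi(|\theta|^2/N)$. Since $\nabla G$ is bounded and $U$ is strongly convex, there are constants $c,C>0$, independent of $N$ and $\nu$, such that

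$$\mathcal L_\nu\varphi_N\le\chi'(|\theta|^2/N)\big(\sigma^2d+2\theta\cdot b(\nu,\theta)\big)\le C-c\,\chi'(|\theta|^2/N)\,|\theta|^2.\tag{8}$$

Integrating against $\nu$ and letting $N\to\infty$ gives $\int|\theta|^2d\nu\le C/c$ by monotone convergence. $\square$

**Remark 3.1 (The class of solutions).** Neither of the following observations is used above.

First, $W_1$-continuity is automatic when $\nu_0\in\mathcal P_2$. For a weakly continuous curve satisfying (3), inequality (8) gives $\int|\theta|^2d\nu_t\le\int|\theta|^2d\nu_0+Ct$. Weak continuity and locally bounded second moments imply $W_1$-continuity.

Second, a solution exists for every $\nu_0\in\mathcal P_1$, by the classical Picard argument (Sznitman, 1991). Let $\theta_0\sim\nu_0$, and let $Z$ be an independent Brownian motion. By (7), the right-hand side of
$$\theta_t=\theta_0+\int_0^tb(\mathrm{Law}(\theta_{t'}),\theta_{t'})\,dt'+\sigma Z_t$$
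is a contraction on the adapted processes in $C([0,t_0];L^1)$ when $(K+L)t_0<1$. Iterating gives a process for all times, and Itô's formula shows that its laws satisfy (3).

## 4. Conclusion

Under Assumption 2.1 and the condition $\beta>0$, convergence of the policy gradient flow follows from a contraction estimate for one step of the algorithm and a comparison of that step with the flow. Optimality of the limit is a separate compactness argument, which needs no information about the objective along the flow. We have not weakened the condition $\beta>0$, and the argument gives no convergence result for weak regularization.
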